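# A SHORT PROOF OF THE CAPACITY BOUND FOR UNIVERSAL DECENTRALIZED ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Luo and Xiao on decentralized estimation of a vector source from linear observations whose noises are mutually uncorrelated, with zero means and known covariances. The theorem says that the mean squared error (MSE) can be kept within a factor 2 of that of the best linear unbiased estimator (BLUE), while each sensor sends on average about as many bits as the capacity of an associated Gaussian channel. We give a short, self-contained proof that turns the approximate bit count into an inequality. Bits are counted as in the original, with one word per eigenmode and no charge for word boundaries. A mode of signal-to-noise ratio (SNR) $\gamma$ then costs at most $\max\{1,\frac12\log_2(1+\gamma)\}$ bits on average. We also show that an excess over capacity is unavoidable at low SNR for privately randomized schemes that are unbiased and meet the factor 2 at every parameter value and noise law.

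## 1. INTRODUCTION

In a sensor network with a fusion center (FC), measurements must be reduced to short messages before they can be combined. A decentralized estimation scheme (DES) specifies these messages and the rule that fuses them. It is called universal if it needs only coarse information about the noise, such as its range or its covariance.

Universal one-bit schemes for bounded observations are due to Luo [5]. Luo and Xiao [6] review those schemes and go on to unbounded, vector-valued observations. The main result established there, Theorem 4.3, is our subject. Its proof passes through a scalar theorem and a dimension reduction theorem, and it estimates the message length by a chain of approximations. Rigorous bit counts for randomized rounding appear in later work on distributed learning, by Alistarh et al. [1] using Elias codes and by Suresh et al. [7] using entropy coding. Those papers treat vectors normalized by their length, rather than the model of [6].

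We keep the quantizer of [6], its use of eigenmodes and its appeal to concavity. Our contribution is a shorter analysis that is also exact. Randomized rounding preserves the mean absolute value as well as the mean, so a concave bound on word length passes directly to the unquantized observation. Section 2 contains the whole proof. Section 3 examines the sense in which the length equals the capacity. Section 4 recalls how the same rounding gives the one-bit bound quoted in [6].

## 2. DES FOR A VECTOR SOURCE

Sensor $k$ observes

$$\mathbf x_k=\mathbf H_k\boldsymbol\theta+\mathbf n_k,\qquad k=1,\dots,K,$$

where $\boldsymbol\theta\in\mathbb R^s$. The noises are mutually uncorrelated, with zero means and covariances $\mathbf C_k\succ0$. The pair $(\mathbf H_k,\mathbf C_k)$ is known to sensor $k$ and to the FC. Put

$$\mathbf J_k=\mathbf H_k^T\mathbf C_k^{-1}\mathbf H_k,\qquad \mathbf J=\sum_{k=1}^K\mathbf J_k .$$

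We assume that $\mathbf J$ is invertible, so that the BLUE exists and has MSE matrix $\mathbf J^{-1}$.

Let $d_k=\operatorname{rank}\mathbf J_k$, and let $\gamma_{k,1},\dots,\gamma_{k,d_k}$ be the nonzero eigenvalues of $\mathbf J_k$. Logarithms are to base 2. The capacity that [6] attaches to sensor $k$ is

$$R_k=\tfrac12\log\det(\mathbf I+\mathbf J_k)=\sum_{i=1}^{d_k}\tfrac12\log(1+\gamma_{k,i}).$$

### 2.1. The Scheme and Its Performance

By the singular value decomposition, $\mathbf C_k^{-1/2}\mathbf H_k=\mathbf U_k\mathbf G_k$, where $\mathbf U_k$ has $d_k$ orthonormal columns and $\mathbf G_k\mathbf G_k^T=\operatorname{diag}(\gamma_{k,i})$. In particular, $\mathbf G_k^T\mathbf G_k=\mathbf J_k$. Fix a step parameter $a>0$.

- Sensor $k$ computes
$$\mathbf z_k=\mathbf U_k^T\mathbf C_k^{-1/2}\mathbf x_k,\qquad \mathbf m_k=\Big\lfloor \frac{\mathbf z_k}{2a}+\mathbf u_k\Big\rfloor .$$
The floor is taken entrywise. The entries of $\mathbf u_k$ are uniform on $[0,1)$ and independent of each other and of everything else. The FC does not know them.

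- Each entry $n$ of $\mathbf m_k$ is sent as one binary word. Zero is the empty word. For $n\ne0$, write $|n|$ in binary and overwrite its leading 1 with the sign bit. The word determines $n$, and its length is $\ell(0)=0$ or $\ell(n)=\lfloor\log(2|n|)\rfloor$.

- The FC outputs
$$\bar{\boldsymbol\theta}=2a\,\mathbf J^{-1}\sum_{k=1}^K\mathbf G_k^T\mathbf m_k .$$

As in [6], the message length is the sum of the word lengths, $L_k=\sum_i\ell(m_{k,i})$. Write $\boldsymbol\epsilon=\bar{\boldsymbol\theta}-\boldsymbol\theta$.

**Theorem 2.1** *In the above model, with $\boldsymbol\theta$ fixed or random, $\mathrm E\,\boldsymbol\epsilon=0$ and*

$$\mathrm E(\boldsymbol\epsilon\boldsymbol\epsilon^T)\preceq(1+a^2)\,\mathbf J^{-1}.\tag{1}$$

*If, in addition, $\mathrm E(\boldsymbol\theta\boldsymbol\theta^T)=\mathbf I$ and $\boldsymbol\theta$ is uncorrelated with the noises, then for every $k$,*

$$\mathrm E\,L_k\le\sum_{i=1}^{d_k}\max\Big\{1,\ \frac12\log\frac{1+\gamma_{k,i}}{a^2}\Big\}.\tag{2}$$

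**Proof.** For real $t$ and $u$ uniform on $[0,1)$, the integer $q=\lfloor t+u\rfloor$ equals $\lfloor t\rfloor+1$ with probability $t-\lfloor t\rfloor$, and equals $\lfloor t\rfloor$ otherwise. The absolute value is linear between consecutive integers. Hence

$$\mathrm E\,q=t,\qquad \operatorname{Var}q\le\tfrac14,\qquad \mathrm E|q|=|t|.\tag{3}$$

Stack the $\mathbf z_k$, $\mathbf m_k$ and $\mathbf G_k$ over all sensors. Then $\mathbf G^T\mathbf G=\mathbf J$ and $\mathbf z=\mathbf G\boldsymbol\theta+\mathbf w$, where $\mathbf w$ has mean zero and covariance $\mathbf I$. Given $\boldsymbol\theta$ and the noises, the entries of $\mathbf e=2a\mathbf m-\mathbf z$ are independent, and by (3) they have mean zero and variance at most $a^2$. Thus $\mathbf w+\mathbf e$ has mean zero and covariance $\preceq(1+a^2)\mathbf I$. Since

$$\boldsymbol\epsilon=\mathbf J^{-1}\mathbf G^T(\mathbf w+\mathbf e),$$

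we obtain $\mathrm E\,\boldsymbol\epsilon=0$ and (1).

Let $\varphi(t)=t$ on $[0,2]$ and $\varphi(t)=\log(2t)$ for $t\ge2$. This function is increasing and concave, since its slope drops at $t=2$ from $1$ to $1/\ln4$. It satisfies $\ell(n)\le\varphi(|n|)$ for all integers $n$. Also $\varphi(t)\le\max\{1,\log(2t)\}$, because on $[1,2]$ it is a chord of the concave function $\log(2t)$. By Jensen's inequality, (3), and $\mathrm E\,z_{k,i}^2=1+\gamma_{k,i}$,

$$\mathrm E\,\ell(m_{k,i})\le\varphi\big(\mathrm E|m_{k,i}|\big)=\varphi\Big(\frac{\mathrm E|z_{k,i}|}{2a}\Big)\le\varphi\Big(\frac{\sqrt{1+\gamma_{k,i}}}{2a}\Big).$$

Summing over $i$ gives (2). □

### 2.2. Comparison with the Original Theorem

Theorem 4.3 of [6] asserts that $\mathrm E(\boldsymbol\epsilon\boldsymbol\epsilon^T)\prec2\mathbf J^{-1}$ is achieved with approximately $R_k$ bits from sensor $k$. For any $a\in[\frac12,1)$, Theorem 2.1 gives, at all SNRs,

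$$\mathrm E(\boldsymbol\epsilon\boldsymbol\epsilon^T)\prec2\mathbf J^{-1},\qquad \mathrm E\,L_k\le R_k+d_k .$$

If every $\gamma_{k,i}\ge3$, the term $d_k$ improves to $d_k\log(1/a)$, which can be made arbitrarily small.

The step used in [6] is $a=1$. It gives $\mathrm E(\boldsymbol\epsilon\boldsymbol\epsilon^T)\preceq2\mathbf J^{-1}$ and

$$\mathrm E\,L_k\le R_k\qquad\text{whenever all }\gamma_{k,i}\ge3 .$$

At this step the MSE inequality need not be strict. If a single sensor observes $x=2\theta+n$, with $\theta$ and $n$ independent random signs, then $e=\pm1$ and equality holds in (1). This is the reason for the parameter $a$.

The proof above dispenses with three parts of the original argument.

- There is no preliminary scalar theorem. The scalar scheme of [6, Theorem 4.1] is the case $s=1$, $a=1$, after the source is scaled to unit power.
- There is no need to show that the reduced data reproduce the BLUE [6, Theorem 4.2], or to invert a possibly singular square root of $\mathbf J_k$. The identity $\mathbf G^T\mathbf G=\mathbf J$ suffices.
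- There is no comparison between the logarithms of the rounded and unrounded values. That approximation fails near zero, and the last identity in (3) replaces it. Signs and zeros are both accounted for.

## 3. THE COST OF A MESSAGE

Nothing in this section is used in the proof of Theorem 2.1.

### 3.1. Low SNR

The scalar statement in [6, Theorem 4.1] is worded as the bound $\frac12\log(1+\gamma)$ for every SNR $\gamma$, although its proof is approximate. Read literally, it is false for small $\gamma$. No other privately randomized scheme with the same accuracy guarantee can repair it.

**Theorem 3.1** *A single sensor observes $x=\theta+n$ and sends a binary word, possibly using private randomness. The FC outputs a function $T$ of that word. Suppose that $\mathrm E\,T=\theta$ and $\mathrm E(T-\theta)^2\le2$ for every fixed $\theta\in\mathbb R$ and every noise law with mean 0 and variance 1. Then, for noise uniform on $\{-1,1\}$ and for every $\theta$, the word is nonempty with probability at least $1/3$.*

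**Proof.** Let $b(y)=\mathrm E(T\mid x=y)-y$. On the two points $y$ and $y+\frac52$, the weights $(\frac45,\frac15)$ and $(\frac15,\frac45)$ both give variance 1. Unbiasedness therefore yields

$$4b(y)+b(y+\tfrac52)=0=b(y)+4b(y+\tfrac52).$$

Hence $b\equiv0$, that is, $\mathrm E(T\mid x)=x$.

Now take $n$ uniform on $\{-1,1\}$. Let $c$ be the output on the empty word, let $p$ be the probability of a nonempty word, and put $\rho=\max\{1,|\theta-c|\}$. Since $T-c$ vanishes on the empty word, the Jensen and Cauchy–Schwarz inequalities give

$$\rho=\mathrm E|x-c|\le\mathrm E|T-c|\le\sqrt{p\,\big(2+(\theta-c)^2\big)}\le\rho\sqrt{3p}.$$

Thus $p\ge1/3$. □

Averaging over any source independent of this noise, the mean length is at least $1/3$. This exceeds $\frac12\log(1+\gamma)$ when $\gamma=\mathrm E\,\theta^2<2^{2/3}-1$. So the literal scalar bound holds for $\gamma\ge3$ and is impossible for $\gamma<2^{2/3}-1$. Between these values we prove a bound of one bit, and we do not decide whether another scheme meets the literal bound.

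### 3.2. Messages without Word Boundaries

If word boundaries are not free, the same integers can be sent as one prefix-free codeword at a constant extra cost per mode. The argument is the standard Gaussian bound on the entropy of an integer variable, usually credited to Massey; see [3]. For the gap between one-to-one codes, such as the standard one used in Section 2, and prefix-free codes, see [2].

**Theorem 3.2** *Under all the hypotheses of Theorem 2.1, take $a^2=3/4$, so that the factor in (1) is $7/4$. There is a prefix-free code for $\mathbf m_k$, depending only on the $\gamma_{k,i}$, with mean length at most $R_k+1.76\,d_k+1$.*

**Proof.** Let $f$ be the centered Gaussian density with independent coordinates of variances $s_i=(2+\gamma_{k,i})/3$. Let $\mathbf v$ be uniform on $[-\frac12,\frac12]^{d_k}$ and independent of $\mathbf m_k$. The numbers $p(\mathbf j)=\mathrm E f(\mathbf j+\mathbf v)$, $\mathbf j\in\mathbb Z^{d_k}$, are positive and sum to 1.

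By Kraft's theorem [3], a countable family of integer lengths $l_j$ with $\sum_j2^{-l_j}\le1$ is realized by a prefix-free code. We use the lengths $\lceil-\log p(\mathbf j)\rceil$. By (3),

$$\mathrm E(m_{k,i}+v_i)^2\le\frac{1+\gamma_{k,i}}3+\frac14+\frac1{12}=s_i .$$

Jensen's inequality now gives

$$\mathrm E[-\log p(\mathbf m_k)]\le\mathrm E[-\log f(\mathbf m_k+\mathbf v)]\le\sum_i\tfrac12\log(2\pi e s_i)\le R_k+\frac{d_k}2\log\frac{4\pi e}3 .$$

Finally, $\frac12\log(4\pi e/3)<1.76$, and the ceiling costs at most one bit. □

Entropy coding of this kind is the usual way to make a quantizer's bit count rigorous; compare Ziv [9] and the survey [4]. For the count used in [6], Section 2 needs neither Kraft's theorem nor a reference density, and at $a=1$ it loses nothing on modes with $\gamma_{k,i}\ge3$.

## 4. THE ONE-BIT SCHEMES

For completeness, we derive the $4U^2/K$ bound quoted in [6, Section 2]. Nothing here is claimed as new. The first scheme is the one-bit case of the probabilistic quantizer of [8], and the second is Luo's allocation [5].

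Let $x_k=\theta+n_k$, with $\theta$ fixed, $|\theta|,|n_k|\le U$, and zero-mean uncorrelated noises. Put $t_k=(x_k+2U)/(4U)\in[0,1]$ and $\mu=\mathrm E\,t_k$.

- Sensor $k$ sends the bit $m_k=\lfloor t_k+u_k\rfloor$. By (3), these bits are uncorrelated with mean $\mu$, and each has variance at most $1/4$. If $\bar m$ is the average of any fixed $N$ of them, then $4U\bar m-2U$ is unbiased for $\theta$ with MSE at most $4U^2/N$. Sending the $i$-th binary digit of $t_k$ with probability $2^{-i}$, as in [6, Theorem 2.2], produces a bit with the same law. Here $1$ is written as $0.11\ldots$

- Suppose that the noises are i.i.d. and $K=2^r$. For $i=1,\dots,r$, let $K/2^i$ sensors send the $i$-th digit of their $t_k$. The sum $S$ of these $K-1$ bits has variance at most $(K-1)/4$. Its mean lies in $[K\mu-1,K\mu]$, because truncation after $r$ digits lowers $t_k$ by at most $1/K$. Hence $\mathrm E(S+\frac12-K\mu)^2\le K/4$, and the estimator $4U(S+\frac12)/K-2U$ has MSE at most $4U^2/K$.
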